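\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\atanh}{atanh}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\mmse}{mmse}

\title{Pair correlations are computationally sufficient for the\\ Sherrington--Kirkpatrick model at every temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The means and pair correlations of an Ising model determine its parameters, but computing the parameters from them is intractable in the worst case. The classical way around this is mean-field inversion of the correlation matrix. It is justified for the Sherrington--Kirkpatrick (SK) spin glass at high temperature, and it breaks down in the glassy phase, where the correlations are an average over unknown states. Known remedies need full samples or statistics of high order. We show that neither is necessary. At every fixed temperature, with zero or centered Gaussian magnetic fields, a polynomial-time algorithm recovers the couplings of the SK model from its pair correlations alone, with arbitrarily small relative mean-square error. The correlations may be estimated from a number of samples linear in the number of spins, which is optimal even for a learner that sees the samples in full. The estimator minimizes one convex loss and never has to identify the states or their weights. The result extends to $\pm$ couplings and to all bounded coupling laws.
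\end{abstract}

\section{Introduction}

Reducing data to sufficient statistics loses no information, but it can make estimation much harder. Ising models of bounded width can be learned efficiently from full samples \cite{bresler,vuffray,km}. Inverting the map from parameters to sufficient statistics, in contrast, is intractable in general unless $\mathrm{NP}=\mathrm{RP}$ \cite{montanari,bgs}. Jayakumar, Shukla, Vuffray, Lokhov and Misra \cite{source} studied the range between these two forms of access. They showed that, at fixed accuracy, moments of order $O(\gamma)$ suffice for models of $\ell_1$ width $\gamma$. They left open whether a lower order suffices for special classes, and named the Sherrington--Kirkpatrick (SK) model as one of them.

For the SK model on $p$ spins the gap is large. Its width is of order $\sqrt p$, so the guarantee of \cite{source} needs moments of order $\sqrt p$ and superpolynomial time. It is also the standard test case for the mean-field methods used in practice, which read only means and pair correlations and deteriorate at low temperature. Ricci-Tersenghi \cite{ricci} posed as an open problem the reconstruction of a frustrated model in a field, at low temperature, from the correlation matrix. This leads to the following question.

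\emph{Can the couplings of a spin glass be recovered efficiently from its pair correlations, even deep in the glassy phase?}

We answer it affirmatively for the SK model. The distribution on $\sigma\in\{-1,1\}^p$ is
\begin{equation}\label{eq:model}
\mu(\sigma)\propto\exp\Big(\sum_{i<j}J_{ij}\sigma_i\sigma_j+\sum_i b_i\sigma_i\Big).
\end{equation}
The matrix $J$ is symmetric with zero diagonal, and its entries above the diagonal are independent $\mathcal N(0,\beta^2/p)$. The inverse temperature $\beta>0$ is fixed and known. The fields $b_i$ are unknown, i.i.d., and independent of $J$. We assume that their law is \emph{admissible}: it is either the point mass at zero, or it has an even log-concave density and finite exponential moments of all orders. Centered Gaussian fields of any variance are admissible. In zero field the glassy phase is $\beta>1$. The learner receives only an approximation to
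\[
C=\E_{\sigma\sim\mu}[\sigma\sigma^\top].
\]

The theory of Thouless, Anderson and Palmer (TAP) \cite{tap} predicts that a state with mean vector $m$ has covariance $(D_m-J)^{-1}$, for a diagonal matrix $D_m$ determined by $m$. If there is a single state, inverting the covariance reveals $J$ \cite{kappen,tanaka}. At low temperature one expects instead
\begin{equation}\label{eq:heuristic}
C\approx\sum_a w_a\big(m_am_a^\top+(D_{m_a}-J)^{-1}\big),
\end{equation}
with unknown states $m_a$ and unknown weights $w_a$. A matrix inversion no longer isolates $J$, and without samples there is nothing to cluster into states.

Our estimator rests on three observations. First, $(D_m-A)^{-1}$ is the gradient of the convex function $A\mapsto-\log\det(D_m-A)$. Second, after regularization, the \emph{value} of this function at $A=J$ can be computed without knowing $J$. It concentrates so strongly that an independent copy of $J$ gives nearly the same value for all $m$ at once. Third, the states lie close to the span of a bounded number of eigenvectors of $C$. We therefore list all candidate states in that span, shift each convex function so that it nearly vanishes at $J$, and take the maximum. False candidates do no harm, because their functions also nearly vanish at $J$. The weights are not needed, because a maximum dominates every average.

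Our main result (Theorem~\ref{thm:main}) is that, for every $\beta$ and every $\epsilon>0$, this estimator returns $\hat J$ with $\|\hat J-J\|_F\le\epsilon\|J\|_F$. Its cost is $O(p)$ eigendecompositions and products of $p\times p$ matrices. Empirical correlations from $O(p)$ samples are accurate enough (Corollary~\ref{cor:samples}). Both resources are optimal. Order two cannot be lowered, since in zero field all first moments vanish, and $\Omega(p)$ samples are needed even when they are observed in full (Theorem~\ref{thm:lower}). The same algorithm works for every bounded coupling law (Theorem~\ref{thm:universal}).

The guarantee concerns the couplings, in relative mean-square error. We do not estimate the fields or learn $\mu$ in total variation. The constants depend on $\beta$, the field law, the accuracy and the confidence. Part of the proof uses compactness, so we do not obtain explicit values for them.

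\subsection{Further Related Work}

\paragraph{Learning spin glasses from full samples.}
Gaitonde and Mossel \cite{gm} learn the SK model in polynomial time for $\beta<1$. Chandrasekaran and Klivans \cite{ck} reach $\beta\le\sqrt{\log p}$, with zero or Gaussian fields. These results give finer accuracy than ours, but they fit the conditional law of each spin given all the others and so use entire configurations.

\paragraph{Mean-field inversion.}
For $\beta<1$ and zero field, El Alaoui and Gaitonde \cite{eg} and Brennecke, Schertzer, Xu and Yau \cite{bsxy} prove that $C\approx((1+\beta^2)I-J)^{-1}$, the latter in operator norm. This justifies direct inversion in that regime, and it is the closest rigorous antecedent of our theorem. We know of no earlier guarantee from pair correlations in the glassy phase. The mixture \eqref{eq:heuristic} underlies the heuristics of Nguyen and Berg \cite{nb} and of Decelle and Ricci-Tersenghi \cite{drt}, which cluster full samples into states. Log-determinant surrogates for the log-partition function go back to Wainwright and Jordan \cite{wj}.

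\paragraph{States and stochastic localization.}
TAP equations at low temperature were proved for generic mixed models by Auffinger and Jagannath \cite{aj}, and a general TAP free energy was developed by Chen, Panchenko and Subag \cite{cps}. We need the covariance formula \eqref{eq:heuristic} for the unperturbed model and in trace norm, and we include a full proof of that version. It uses the following earlier ideas.
\begin{itemize}
\item States are defined by stochastic localization \cite{eldan,em}. This has been combined with TAP theory for sampling at high temperature \cite{ems,lss}.
\item Single spins are analyzed by the cavity method \cite{talagrand}. The change of measure that we use also appears in \cite{ck}.
\item Our entropy bound adapts Subag's use of many nearly orthogonal replicas \cite{subag,cps}.
\item We compare that bound with an area formula, as in the Maxwell construction of coding theory \cite{mmu}. The comparison uses a monotonicity property of even functions, of a kind familiar from the study of the Parisi functional \cite{panchenko}.
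\end{itemize}
The Parisi formula and ultrametricity are not used.

\paragraph{Notation:}
We write $|x|$ for the Euclidean norm. The operator, Frobenius and trace norms are $\|A\|$, $\|A\|_F$ and $\|A\|_1$, and $\langle A,A'\rangle=\tr(A^\top A')$. The pair $(J,b)$ is called the disorder. A plain $\E$ averages over all randomness, and $o_P(1)$ denotes convergence to zero in probability as $p\to\infty$. Positive constants $c$ depend only on $\beta$ and the laws of the disorder, and may change from line to line. Constants $c_\kappa$ may also depend on $\kappa$. Entropy $H$ is in nats, and for $m\in[-1,1]$, $H(m)$ is the entropy of a sign with mean $m$.

\section{TAP inversion with unknown states}

This section has three parts:
\begin{enumerate}
\item the estimator and its guarantee (Theorem~\ref{thm:main} and Corollary~\ref{cor:samples});
\item a matching lower bound on the number of samples (Theorem~\ref{thm:lower});
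\item the extension to other coupling laws (Theorem~\ref{thm:universal}).
\end{enumerate}

\subsection{Correlation table and the estimator}

\begin{definition}[Correlation table]
A symmetric $p\times p$ matrix $S$ is a \emph{$\tau$-accurate correlation table} if $\|S-C\|_1\le\tau p$.
\end{definition}

Since $\|C\|_1=p$, the parameter $\tau$ is a relative error. An entrywise error of at most $\tau/\sqrt p$ is sufficient, because $\|\cdot\|_1\le\sqrt p\,\|\cdot\|_F$.

For a candidate state $m\in[-1,1]^p$ and a symmetric matrix $A$, set
\[
V_m=\operatorname{diag}(1-m_i^2),\qquad v_m=\tfrac1p\tr V_m,\qquad
N_m(A)=I+\beta^2v_mV_m-V_m^{1/2}AV_m^{1/2}.
\]
This is the matrix $D_m-A$ of \eqref{eq:heuristic}, with $D_m=V_m^{-1}+\beta^2v_mI$, multiplied on both sides by $V_m^{1/2}$. For $\kappa\in(0,1)$ we regularize $1/x$ by
\[
\psi(x)=\begin{cases}1/x,&x\ge\kappa,\\ 1/\kappa+\kappa-x,&x<\kappa,\end{cases}
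\]
and let $\phi$ be the function with $\phi'=-\psi$ and $\phi(1)=0$. Define
\[
L_m(A)=\tfrac1p\tr\phi(N_m(A)),\qquad G_m(A)=V_m^{1/2}\,\psi(N_m(A))\,V_m^{1/2},
\]
so that $\nabla L_m=G_m/p$. We optimize over $\mathcal A=\{A=A^\top:\|A\|\le3\beta\}$. The Frobenius projection $\mathcal P_{\mathcal A}$ clips eigenvalues. Since $\|J\|\to2\beta$ in probability \cite{agz}, we have $J\in\mathcal A$ with probability $1-o(1)$. On $\mathcal A$ we have $\|N_m(A)\|\le D:=1+3\beta+\beta^2$.

\begin{algorithm}[t]
\caption{TAP inversion with unknown states}\label{alg:main}
\DontPrintSemicolon
\textbf{Input:} table $S$, inverse temperature $\beta$, cutoff $\kappa$, dimension $d$\;
\textbf{Output:} estimated couplings $\hat J$\;
\BlankLine
\tcp{Candidate states}
Let $\mathcal U$ be spanned by eigenvectors for the $d$ largest eigenvalues of $S$\;
Let $\Pi$ be the orthogonal projection onto $\mathcal U^\perp$, and $X\leftarrow\Pi S\Pi$\;
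Take a $(\sqrt p/d)$-net of $\{z\in\mathcal U:|z|\le\sqrt p\}$ with $d^{O(d)}$ points\;
Clip all coordinates of these points to $[-1,1]$, and call the resulting set $\mathcal M$\;
\tcp{Reference model}
Draw an independent SK coupling matrix $J'$ at inverse temperature $\beta$\;
\tcp{Projected subgradient descent}
$T\leftarrow\lceil81\beta^2d^2p\rceil$, \quad $A^{(1)}\leftarrow0$\;
\For{$l=1$ \KwTo $T$}{
Choose $m\in\mathcal M$ maximizing $L_m(A^{(l)})-L_m(J')$\;
$A^{(l+1)}\leftarrow\mathcal P_{\mathcal A}\Big(A^{(l)}-\frac{\beta}{\sqrt{pT}}\big(G_m(A^{(l)})-X\big)\Big)$\;
}
\Return $\hat J=\frac1T\sum_{l=1}^TA^{(l)}$
\end{algorithm}

With $X$, $\mathcal M$ and $J'$ as in Algorithm~\ref{alg:main}, the loss being minimized is
\begin{equation}\label{eq:loss}
\mathcal L(A)=\max_{m\in\mathcal M}\big[L_m(A)-L_m(J')\big]-\tfrac1p\langle X,A\rangle .
\end{equation}

\begin{theorem}\label{thm:main}
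Fix $\beta>0$, an admissible field law, and $\epsilon,\delta\in(0,1)$. There are $\kappa\in(0,1)$ and $d\in\mathbb N$ such that, for all large $p$, the following holds with probability at least $1-\delta$ over $J$, $b$ and $J'$. For every $(1/d)$-accurate correlation table $S$, Algorithm~\ref{alg:main} returns $\hat J$ with
\[
\|\hat J-J\|_F\le\epsilon\,\|J\|_F .
\]
The algorithm performs $O(p)$ eigendecompositions and products of $p\times p$ matrices.
\end{theorem}

The exponent of $p$ in the running time does not depend on $\beta$ or $\epsilon$. The error in the table may be adversarial. In particular, the theorem covers both observation models of \cite{source}: one shared dataset, or a separate dataset for each pair, in which no observation reveals more than two spins.

\begin{corollary}\label{cor:samples}
Let each $S_{ij}$ be the average of $\sigma_i\sigma_j$ over $n\ge4d^2p/\delta$ independent samples from $\mu$, in either observation model. For large $p$, we have $\|\hat J-J\|_F\le\epsilon\|J\|_F$ with probability at least $1-2\delta$. For a shared dataset, this remains true if an adversary replaces a $1/(4d)$ fraction of the samples by arbitrary configurations.
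\end{corollary}

\begin{proof}
We have $\E\|S-C\|_1^2\le p\,\E\|S-C\|_F^2\le p^3/n$. Hence $\|S-C\|_1\le p/(2d)$ with probability at least $1-\delta$. Since $\|\sigma\sigma^\top\|_1=p$, the replacements add at most $p/(2d)$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}.}
We show that $X/p$ is close to an average of the gradients $\nabla L_m(J)$ over points $m\in\mathcal M$. Then $J$ nearly minimizes \eqref{eq:loss}, and curvature forces every near-minimizer to be close to $J$.

We first define the states. They are used only in the analysis. Given the disorder, draw $\sigma^*\sim\mu$ and an independent standard Brownian motion $B$ in $\mathbb R^p$, and set $y_t=t\sigma^*+B_t$. The conditional law of $\sigma^*$, given the disorder and the path of $y$ up to time $t$, is
\[
\mu_t(\sigma)\propto\mu(\sigma)e^{y_t\cdot\sigma}.
\]
Let $m_t$ and $\chi_t$ be its mean and covariance. Let $\E_y$ denote the average over $\sigma^*$ and $B$ at fixed disorder. For every $t$,
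\begin{equation}\label{eq:mixture}
C=\E_y\big[m_tm_t^\top+\chi_t\big].
\end{equation}
Our states are the measures $\mu_{K/p}$, for a large constant $K$. The first lemma says that few spins are almost frozen in a state, and that its mean lies near the top eigenspace of $C$. It is proved in Appendix~\ref{app:means}.

\begin{lemma}[Means of the states]\label{lem:means}
(a) For $t\le1$ and every $i$, $\E|\atanh m_{t,i}|\le c$.

(b) Fix the disorder and $\lambda\in(0,1)$. If $\Pi$ is an orthogonal projection with $\|\Pi C\Pi\|\le\lambda p$, then
\[
\tfrac1p\E_y|\Pi m_{K/p}|^2\le2\sqrt\lambda+\frac{2K+4}{\log(1/\lambda)} .
\]
\end{lemma}

The second lemma is the form of \eqref{eq:heuristic} that we need. Write $G_m=G_m(J)$ if $J\in\mathcal A$, and $G_m=0$ otherwise. The proof occupies Appendices~\ref{app:stable} and~\ref{app:cov}.

\begin{lemma}[Covariance of the states]\label{lem:cov}
For every $\xi>0$ there are $\kappa\in(0,1)$ and $K>0$ such that
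\[
\limsup_{p\to\infty}\tfrac1p\E\big\|\chi_{K/p}-G_{m_{K/p}}\big\|_1\le\xi .
\]
\end{lemma}

The third lemma collects properties of the loss. It is proved in Appendix~\ref{app:loss}.

\begin{lemma}[Curvature, continuity and concentration]\label{lem:loss}
Let $A,A'\in\mathcal A$ and $m,m'\in[-1,1]^p$.

(a) With $\Delta=A'-A$,
\[
L_m(A')\ge L_m(A)+\tfrac1p\langle G_m(A),\Delta\rangle+\tfrac1{2D^2p}\|V_m^{1/2}\Delta V_m^{1/2}\|_F^2 .
\]

(b) We have $\|G_m(A)\|\le c_\kappa$ and
\[
|L_m(A)-L_{m'}(A)|+\tfrac1p\|G_m(A)-G_{m'}(A)\|_1\le c_\kappa\big(|m-m'|^2/p\big)^{1/4}.
\]

(c) For fixed $\kappa$, $\ \zeta:=\sup_{m\in[-1,1]^p}|L_m(J)-L_m(J')|=o_P(1)$.
\end{lemma}

We will choose $\alpha\in(0,1/4)$ first, then $\xi$, which fixes $\kappa$ and $K$ through Lemma~\ref{lem:cov}, and finally $d$. We write $o_d(1)$ for deterministic bounds that tend to zero as $d\to\infty$ with the earlier constants fixed. They do not depend on $p$ or $S$. Work on the event $J\in\mathcal A$, and abbreviate $m=m_{K/p}$ and $\chi=\chi_{K/p}$.

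\emph{The net covers the states.} We have $\|S\|_1\le2p$, so the $(d+1)$-st largest eigenvalue of $S$ is at most $2p/d$. Therefore $\|\Pi C\Pi\|\le3p/d$. Let $\hat m$ be a point of $\mathcal M$ nearest to $m$. Clipping does not increase the distance to a point of $[-1,1]^p$, so $|m-\hat m|\le|\Pi m|+\sqrt p/d$. Lemma~\ref{lem:means}(b) gives
\begin{equation}\label{eq:net}
\tfrac1p\E_y|\Pi m|^2+\tfrac1p\E_y|m-\hat m|^2\le o_d(1).
\end{equation}

\emph{The table is an average of gradients.} Let $\bar G=\E_yG_{\hat m}$. By \eqref{eq:mixture},
\[
X-\bar G=\Pi\Big((S-C)+\E_y[mm^\top]+\E_y[\chi-G_m]+\E_y[G_m-G_{\hat m}]\Big)\Pi+(\Pi\bar G\Pi-\bar G).
\]
The last term has rank at most $2d$ and norm at most $2c_\kappa$. Put $\mathcal E=\frac1p\E_y\|\chi-G_m\|_1$. By \eqref{eq:net} and Lemma~\ref{lem:loss}(b),
\begin{equation}\label{eq:gradient}
\tfrac1p\|X-\bar G\|_1\le\mathcal E+o_d(1)+4dc_\kappa/p .
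\end{equation}

\emph{Optimization and curvature.} For large $p$, the subgradients used by the algorithm have Frobenius norm at most $(c_\kappa\sqrt p+2p)/p\le3$. The set $\mathcal A$ lies in the Frobenius ball of radius $3\beta\sqrt p$ around zero. Projected subgradient descent with radius $\varrho$, subgradient bound $3$ and step $\varrho/(3\sqrt T)$ has error at most $3\varrho/\sqrt T$ \cite[Theorem 3.2]{bubeck}. Hence $\mathcal L(\hat J)\le\mathcal L(J)+1/d$.

A maximum is at least an average, so the definition of $\zeta$ gives
\[
\mathcal L(\hat J)\ge\E_y\big[L_{\hat m}(\hat J)-L_{\hat m}(J)\big]-\zeta-\tfrac1p\langle X,\hat J\rangle,
\qquad
\mathcal L(J)\le\zeta-\tfrac1p\langle X,J\rangle .
\]
Let $\Delta=\hat J-J$, so that $\|\Delta\|\le6\beta$. Combining these inequalities with Lemma~\ref{lem:loss}(a),
\begin{equation}\label{eq:weighted}
\tfrac1{2D^2p}\E_y\|V_{\hat m}^{1/2}\Delta V_{\hat m}^{1/2}\|_F^2\le\tfrac{6\beta}p\|X-\bar G\|_1+2\zeta+\tfrac1d .
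\end{equation}

\emph{Removing the weights.} Every row and column of $\Delta$ has squared norm at most $36\beta^2$. Thus
\[
\|\Delta\|_F^2\le\alpha^{-2}\|V_{\hat m}^{1/2}\Delta V_{\hat m}^{1/2}\|_F^2+72\beta^2\,\#\{i:1-\hat m_i^2<\alpha\}.
\]
The count is at most $\#\{i:1-m_i^2<2\alpha\}+4|m-\hat m|^2/\alpha^2$. Put $f_\alpha=\frac1p\E_y\#\{i:1-m_i^2<2\alpha\}$. Averaging over $y$ and using \eqref{eq:net}--\eqref{eq:weighted}, we obtain
\begin{equation}\label{eq:final}
\tfrac1p\|\Delta\|_F^2\le72\beta^2f_\alpha+12\beta D^2\alpha^{-2}\mathcal E+o_d(1)+o_P(1).
\end{equation}
No term on the right depends on $S$.

Since $1-\tanh^2x\ge e^{-2|x|}$, Lemma~\ref{lem:means}(a) gives $\E f_\alpha\le c/\log(1/(2\alpha))$ for $p\ge K$. Choose $\alpha$ and then $\xi$ so that, for large $p$, the first two terms of \eqref{eq:final} have total expectation at most $\delta\epsilon^2\beta^2/8$. Their sum is then at most $\epsilon^2\beta^2/4$ with probability at least $1-\delta/2$. Choose $d$ so that the third term is at most $\epsilon^2\beta^2/4$. Since $\|J\|_F^2/p\to\beta^2$ in probability, the theorem follows. \qed

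\subsection{Optimality of the number of samples}

Up to a constant factor, Corollary~\ref{cor:samples} cannot be improved by more observational or computational power.

\begin{theorem}[Sample lower bound]\label{thm:lower}
Suppose an estimator sees $n$ full samples from $\mu$ and satisfies $\|\hat J-J\|_F\le\frac12\|J\|_F$ with probability at least $\frac12$. If $p$ is large, then $n\ge p/4$.
\end{theorem}

\begin{proof}
We may assume that the estimator is deterministic, and that its output is symmetric with zero diagonal. It has at most $2^{np}$ possible outputs. A fixed output is successful only if it is nonzero and makes an angle of at most $\pi/6$ with $J$. The direction of $J$ is uniform in dimension $\binom p2$, so the spherical cap bound shows that this has probability at most $\exp(-\frac38\binom p2)$. Hence $2^{np}e^{-3p(p-1)/16}\ge\frac12$. The claim follows because $3/(16\log2)>1/4$.
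\end{proof}

\subsection{Learning under other coupling laws}

The algorithm needs the variance of the couplings, but not their law.

\begin{theorem}[Bounded couplings]\label{thm:universal}
Suppose that the variables $\sqrt p\,J_{ij}/\beta$, $i<j$, are i.i.d.\ from a fixed bounded law with mean zero and variance one. Then Theorem~\ref{thm:main} and Corollary~\ref{cor:samples} hold for Algorithm~\ref{alg:main} with its Gaussian reference matrix $J'$. The constants may depend on the law.
\end{theorem}

The proof is in Appendix~\ref{app:universal}. For couplings $\pm\beta/\sqrt p$, taking the signs of $\hat J$ recovers all but an $\epsilon^2$ fraction of the couplings exactly.

\section{Conclusion}

For estimating the couplings of the SK model to any fixed relative accuracy, statistics of order two are computationally sufficient at every temperature. They also achieve the optimal order of sample size. The glass transition therefore creates no computational barrier for this inverse problem, although it does obstruct stable sampling algorithms \cite{ems}.

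Two questions remain open. The first is whether pair correlations suffice for inverse-polynomial accuracy in the glassy phase. The second concerns other fields, such as a nonzero constant field. Evenness and log-concavity of the field law enter our proof only through Lemma~\ref{lem:channel}(b), so any replacement for that convexity statement would extend the theorem.

\begin{thebibliography}{99}\small
\bibitem{agz} G. Anderson, A. Guionnet and O. Zeitouni. \emph{An Introduction to Random Matrices}. Cambridge University Press, 2010.
\bibitem{aj} A. Auffinger and A. Jagannath. Thouless--Anderson--Palmer equations for generic $p$-spin glasses. \emph{Ann. Probab.}, 2019.
\bibitem{bsxy} C. Brennecke, A. Schertzer, C. Xu and H.-T. Yau. The two point function of the SK model without external field at high temperature. arXiv:2212.14476.
\bibitem{bresler} G. Bresler. Efficiently learning Ising models on arbitrary graphs. \emph{STOC}, 2015.
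\bibitem{bgs} G. Bresler, D. Gamarnik and D. Shah. Hardness of parameter estimation in graphical models. \emph{NeurIPS}, 2014.
\bibitem{bubeck} S. Bubeck. Convex optimization: algorithms and complexity. \emph{Found. Trends Mach. Learn.}, 2015.
\bibitem{ck} G. Chandrasekaran and A. Klivans. Learning the Sherrington--Kirkpatrick model even at low temperature. arXiv:2411.11174.
\bibitem{cps} W.-K. Chen, D. Panchenko and E. Subag. Generalized TAP free energy. \emph{Comm. Pure Appl. Math.}, 2023.
\bibitem{drt} A. Decelle and F. Ricci-Tersenghi. Solving the inverse Ising problem by mean-field methods in a clustered phase space with many states. arXiv:1501.03034.
\bibitem{eg} A. El Alaoui and J. Gaitonde. Bounds on the covariance matrix of the Sherrington--Kirkpatrick model. \emph{Electron. Commun. Probab.}, 2024.
\bibitem{em} A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. \emph{IEEE Trans. Inf. Theory}, 2022.
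\bibitem{ems} A. El Alaoui, A. Montanari and M. Sellke. Sampling from the Sherrington--Kirkpatrick Gibbs measure via algorithmic stochastic localization. \emph{FOCS}, 2022.
\bibitem{eldan} R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields}, 2020.
\bibitem{gm} J. Gaitonde and E. Mossel. A unified approach to learning Ising models: beyond independence and bounded width. \emph{STOC}, 2024.
\bibitem{gsv} D. Guo, S. Shamai and S. Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inf. Theory}, 2005.
\bibitem{source} A. Jayakumar, S. Shukla, M. Vuffray, A. Y. Lokhov and S. Misra. Computationally sufficient statistics for Ising models. arXiv:2602.12449.
\bibitem{kappen} H. Kappen and F. Rodr\'iguez. Efficient learning in Boltzmann machines using linear response theory. \emph{Neural Comput.}, 1998.
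\bibitem{km} A. Klivans and R. Meka. Learning graphical models using multiplicative weights. \emph{FOCS}, 2017.
\bibitem{lss} H. Lee, J. S. Sandhu and J. Shi. Potential Hessian ascent IV: sampling the Sherrington--Kirkpatrick model at $\beta<1$. arXiv:2609.30590.
\bibitem{mmu} C. M\'easson, A. Montanari and R. Urbanke. Maxwell construction: the hidden bridge between iterative and maximum a posteriori decoding. \emph{IEEE Trans. Inf. Theory}, 2008.
\bibitem{montanari} A. Montanari. Computational implications of reducing data to sufficient statistics. \emph{Electron. J. Stat.}, 2015.
\bibitem{nb} H. C. Nguyen and J. Berg. Mean-field theory for the inverse Ising problem at low temperatures. arXiv:1204.5375.
\bibitem{panchenko} D. Panchenko. A question about the Parisi functional. \emph{Electron. Commun. Probab.}, 2005.
\bibitem{prekopa} A. Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 1973.
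\bibitem{ricci} F. Ricci-Tersenghi. The Bethe approximation for solving the inverse Ising problem: a comparison with other inference methods. arXiv:1112.4814.
\bibitem{subag} E. Subag. Free energy landscapes in spherical spin glasses. \emph{Duke Math. J.}, 2024.
\bibitem{talagrand} M. Talagrand. \emph{Mean Field Models for Spin Glasses, Volume I}. Springer, 2011.
\bibitem{tanaka} T. Tanaka. Mean-field theory of Boltzmann machine learning. \emph{Phys. Rev. E}, 1998.
\bibitem{tap} D. Thouless, P. Anderson and R. Palmer. Solution of `Solvable model of a spin glass'. \emph{Philos. Mag.}, 1977.
\bibitem{vuffray} M. Vuffray, S. Misra, A. Lokhov and M. Chertkov. Interaction screening: efficient and sample-optimal learning of Ising models. \emph{NeurIPS}, 2016.
\bibitem{wj} M. Wainwright and M. Jordan. Log-determinant relaxation for approximate inference in discrete Markov random fields. \emph{IEEE Trans. Signal Process.}, 2006.
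\end{thebibliography}

\appendix

\section{Technical Lemmas}

\subsection{Localization and the cavity measure}

Let $\mathcal F_t$ be generated by the disorder and by $y$ up to time $t$. Write $v_t=v_{m_t}=\frac1p\tr\chi_t$. We use the standard filtering equations and the I-MMSE identity \cite{eldan,em,gsv}. There is an $\mathcal F_t$-Brownian motion $W$ with
\begin{equation}\label{eq:filter}
dy_t=m_t\,dt+dW_t,\qquad dm_t=\chi_t\,dW_t .
\end{equation}
Consequently, for $s\le t$,
\begin{gather}
\E|m_t-m_s|^2=\int_s^t\E\|\chi_u\|_F^2\,du=p\,\E(v_s-v_t),\label{eq:increments}\\
\chi_s=\E\big[\chi_t+(m_t-m_s)(m_t-m_s)^\top\,\big|\,\mathcal F_s\big].\label{eq:totalcov}
\end{gather}
At fixed disorder, the mutual information between $\sigma^*$ and $y_t$ is
\begin{equation}\label{eq:immse}
\E_y\mathrm{KL}(\mu_t\|\mu)=H(\mu)-\E_yH(\mu_t)=\frac p2\int_0^t\E_yv_u\,du\le\frac{pt}2 .
\end{equation}

We now remove the first spin. Write $\sigma=(\sigma_1,x)$, $\sigma^*=(\sigma_1^*,x^*)$, $g=(J_{12},\dots,J_{1p})$ and $h(x)=b_1+g\cdot x$. Let $\nu$ be the Gibbs measure of $x$ with all terms involving $\sigma_1$ deleted. Then
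\[
\mu(\sigma_1,x)=\frac{\nu(x)e^{\sigma_1h(x)}}{2Z},\qquad Z=Z(g,b_1)=\int\cosh h\,d\nu\ge1 .
\]
Let $\nu_t(x)\propto\nu(x)\exp(\sum_{i\ge2}y_{t,i}x_i)$. Denote its mean by $n_t$ and its covariance by $\Sigma_t$, and put $v_t'=\frac1p\tr\Sigma_t$ and $a_t=h(n_t)$.

Let $\mathcal C$ be generated by the disorder of $\nu$, by $x^*$, and by the paths $y_{\cdot,i}$ with $i\ge2$. Let $P$ be the true law. Let $Q$ be the law in which $x^*$ is drawn from $\nu$ instead, so that $(g,b_1)$ is independent of $\mathcal C$. On the $\sigma$-field generated by $\mathcal C$ and $(g,b_1)$,
\begin{equation}\label{eq:density}
\frac{dP}{dQ}=\frac{\cosh h(x^*)}{Z}\le\cosh h(x^*).
\end{equation}
Under $Q$, each exponential moment of $h(x^*)$ is bounded uniformly in $p$. So convergence in $Q$-probability implies convergence in $P$-probability, and
\begin{equation}\label{eq:h2}
\E\int h^2\,d\mu_t=\E\,h(x^*)^2\le c .
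\end{equation}

Define $\pi_p(t)=p^{-2}\big(\E\|\chi_t\|_F^2+\E_Q\|\Sigma_t\|_F^2\big)$. Applying \eqref{eq:increments} to $\mu$ under $P$ and to $\nu$ under $Q$ gives
\begin{equation}\label{eq:pure}
\int_0^\infty\pi_p(t)\,dt\le2/p .
\end{equation}
A bounded deterministic sequence of times $t=t(p)$ is called \emph{pure} if $\pi_p(t)\to0$. All statements about pure times also hold, with the same proofs, along subsequences of $p$.

\begin{lemma}[Cavity equations]\label{lem:cavity}
If $t$ is pure, then
\begin{enumerate}
\item[(a)] $\frac1p\sum_{i\ge2}(m_{t,i}-n_{t,i})^2=o_P(1)$, and hence $v_t=v_t'+o_P(1)$;
\item[(b)] $\atanh m_{t,1}=y_{t,1}+a_t+o_P(1)$;
\item[(c)] $\atanh m_{t,1}-y_{t,1}-b_1-(Jm_t)_1+\beta^2v_tm_{t,1}=o_P(1)$;
\item[(d)] $\frac1p\E\tr(J\chi_t)=\beta^2\E v_t^2+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x,x'$ be independent draws from $\nu_t$, and put $\bar x=x-n_t$ and $\bar x'=x'-n_t$. The second moment of $\bar x\cdot\bar x'$ is $\|\Sigma_t\|_F^2$. Also $|\bar x|^2-pv_t'=-2\bar x\cdot n_t$ has second moment at most $4p\|\Sigma_t\|$. So under $Q$ the bounded variables $\bar x\cdot\bar x'/p$ and $|\bar x|^2/p-v_t'$ tend to zero in probability.

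Under $Q$, given $\mathcal C$, $x$ and $x'$, the pair $(g\cdot\bar x,g\cdot\bar x')$ is centered Gaussian, and we have just shown that its covariance is $\beta^2v_t'I_2+o(1)$ in probability. Let $f$ be continuous with at most exponential growth. Computing the first two moments given $\mathcal C$ shows that
\[
\int f(g\cdot\bar x)\,d\nu_t-\int f\,d\mathcal N(0,\beta^2v_t')\longrightarrow0\quad\text{in }L^2(Q).
\]
In particular,
\[
\int e^{\pm g\cdot\bar x}d\nu_t=e^{\beta^2v_t'/2}+o_P(1),\qquad
\int(g\cdot\bar x)e^{\pm g\cdot\bar x}d\nu_t=\pm\beta^2v_t'e^{\beta^2v_t'/2}+o_P(1).
\]
Since $\mu_t(\sigma_1,x)\propto\nu_t(x)\exp(\sigma_1(y_{t,1}+a_t+g\cdot\bar x))$, the first formula gives (b).

By Jensen's inequality, $\int e^{\pm g\cdot\bar x}d\nu_t\ge1$. The Cauchy--Schwarz inequality then gives
\[
\big|\E_{\mu_t}[\bar x\mid\sigma_1=\pm1]\big|^2\le\|\Sigma_t\|\int e^{\pm2g\cdot\bar x}d\nu_t=o_P(p),
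\]
which proves (a).

The second formula now yields $\E_{\mu_t}[h\mid\sigma_1=\pm1]=a_t\pm\beta^2v_t+o_P(1)$. Averaging over $\sigma_1$ and using (b) gives (c). The same relation gives
\[
(J\chi_t)_{11}=\operatorname{Cov}_{\mu_t}(\sigma_1,h)=\beta^2v_t(1-m_{t,1}^2)+o_P(1).
\]
The left side is bounded in $L^2$ by \eqref{eq:h2}. Taking expectations and using the symmetry between sites gives (d).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:means}}\label{app:means}

For (a), note that $m_{t,1}=\int\tanh(h+y_{t,1})\,d\mu_t$ and that $|\atanh|$ is convex. Hence $|\atanh m_{t,1}|\le|y_{t,1}|+\int|h|\,d\mu_t$. Now use \eqref{eq:h2} and symmetry.

For (b), let $f=d\mu_{K/p}/d\mu$ and $\vartheta=\lambda^{-1/2}$. By \eqref{eq:immse} and the bound $f\log f\ge-1$,
\[
\E_y\int_{f>\vartheta}f\,d\mu\le\frac{K/2+1}{\log\vartheta}.
\]
Split $\Pi m_{K/p}=\int\Pi\sigma\,f\,d\mu$ according to whether $f\le\vartheta$. By the Cauchy--Schwarz inequality, the first part has squared norm at most $\lambda p\int_{f\le\vartheta}f^2d\mu\le\lambda\vartheta p$. The second part has squared norm at most $p\int_{f>\vartheta}f\,d\mu$. The claim follows from $|z+z'|^2\le2|z|^2+2|z'|^2$. \qed

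\subsection{Proof of Lemma~\ref{lem:loss}}\label{app:loss}

(a) The function $\phi(x)-x^2/(2D^2)$ is convex on $[-D,D]$. Its trace is therefore convex on symmetric matrices with spectrum in that interval. Apply the tangent inequality at $N_m(A)$, and use $N_m(A')-N_m(A)=-V_m^{1/2}\Delta V_m^{1/2}$.

(b) The functions $\phi$ and $\psi$ are bounded and Lipschitz on $[-D,D]$, with constants $c_\kappa$. Let $\varrho=|m-m'|/\sqrt p\le2$. We have $|v_m-v_{m'}|\le2\varrho$ and
\[
\|V_m^{1/2}-V_{m'}^{1/2}\|_F^2\le\sum_i|m_i^2-m_i'^2|\le2p\varrho .
\]
Hence $\|N_m(A)-N_{m'}(A)\|_F\le c\sqrt{p\varrho}$. A Lipschitz scalar function acts on symmetric matrices as a Frobenius-Lipschitz map with the same constant. The claim follows from $\|\cdot\|_1\le\sqrt p\,\|\cdot\|_F$.

(c) For this part, continue $\phi$ along its tangent lines outside $[-D,D]$. This leaves $L_m$ unchanged on $\mathcal A$. It makes $L_m$ convex and $(c_\kappa/\sqrt p)$-Lipschitz in Frobenius norm on all symmetric matrices. The entries of $J$ have variance $\beta^2/p$, so Gaussian concentration gives, for each fixed $m$ and $\alpha>0$,
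\[
P\big(|L_m(J)-\E L_m(J)|>\alpha\big)\le2\exp(-\alpha^2p^2/c_\kappa).
\]
The same holds for $J'$, with the same mean. A grid of fixed mesh in $[-1,1]^p$ has $e^{O(p)}$ points, so a union bound covers the grid. On the event $J,J'\in\mathcal A$, part (b) extends the bound to all $m$, with an error that tends to zero with the mesh. \qed

\section{Stability of the states}\label{app:stable}

Our formula for $\chi_t$ will come from an average over a time interval of fixed length, whereas Lemma~\ref{lem:means}(b) needs $t=K/p$. The following lemma connects the two scales. By \eqref{eq:increments}, it says that the mean of a state barely moves between them.

\begin{lemma}[Stability]\label{lem:stable}
$\displaystyle\lim_{t\downarrow0}\ \lim_{K\to\infty}\ \limsup_{p\to\infty}\ \E(v_{K/p}-v_t)=0$.
\end{lemma}

The proof compares two estimates of $\E H(\mu)$. A lower bound comes from \eqref{eq:immse} and a fixed-point equation for $v_t$. An upper bound comes from the information that replicas carry about $J$.

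\subsection{A scalar fixed-point equation}

Let $z$ be a random sign with mean $m\in[-1,1]$, observed through $rz+B_r$ with $B$ a scalar Brownian motion. Let $U_r$ be the posterior variance of $z$, and set $\mmse(m,r)=\E U_r$. The posterior mean has differential $U_r\,dW_r$. It\^o's formula and the I-MMSE identity give
\begin{equation}\label{eq:scalar}
\partial_r\mmse=-\E U_r^2,\qquad\partial_r^2\mmse=6\,\E U_r^3-4\,\E U_r^2,\qquad\int_0^\infty\mmse(m,r)\,dr=2H(m).
\end{equation}
The function $\mmse$ and these two derivatives are bounded and continuous in $(m,r)$. For a probability measure $\Lambda$ on $[-1,1]$, put $M_\Lambda(r)=\int\mmse(m,r)\,\Lambda(dm)$.

In the next two lemmas, $s=s(p)\to0$ is pure, $\Lambda_p$ is the empirical distribution of the coordinates of $m_s$, and $M_p=M_{\Lambda_p}$. Note that $M_p(0)=v_s$.

\begin{lemma}[Fixed point and convexity]\label{lem:channel}
(a) If $t\ge s$ is pure, then $v_t=M_p\big(t+\beta^2(v_s-v_t)_+\big)+o_P(1)$.

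(b) For each fixed $r>0$, $\ M_p''(r)+\frac12M_p'(r)\ge-o_P(1)$.
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to one site.} Let $Y_1,\dots,Y_p$ be uniformly bounded and exchangeable, with average $Y$. Suppose that $Y=Y'+o_P(1)$ for a bounded $\mathcal C$-measurable $Y'$, and that $\E[Y_1\mid\mathcal C]\ge-o_P(1)$. Writing $Y_-=\max(-Y,0)$, we get
\[
\E Y_-^2=-\E[Y_-Y_1]=-\E\big[Y'_-\,\E[Y_1\mid\mathcal C]\big]+o(1)\le o(1).
\]
Thus $Y\ge-o_P(1)$. For (a) we apply this to
\begin{equation}\label{eq:Ya}
Y_i=\pm\Big(1-m_{t,i}^2-\mmse\big(m_{s,i},\,t+\beta^2(v_s-v_t)_+\big)\Big).
\end{equation}
For (b) we apply it to $Y_i=(\partial_r^2+\frac12\partial_r)\mmse(m_{s,i},r)$. In both cases Lemma~\ref{lem:cavity}(a) provides $Y'$: replace $m,v$ by $n,v'$ and omit site $1$. It remains to compute $\E[Y_1\mid\mathcal C]$.

\emph{Step 2: the conditional law of the cavity fields.} Let $\E_0$ integrate $(g,b_1)$ against its prior, with $\mathcal C$ fixed. Given $\mathcal C$, the law of $(z,g,b_1)$, where $z=\sigma_1^*$, is the product of the uniform law and the prior, reweighted by $e^{zh(x^*)}/Z$. The normalizing constant is at least $\E_0[1/Z]\ge1/\E_0Z\ge c$. Define
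\[
\varpi(da)=\E_0\big[\mathbf 1\{a_s\in da\}/Z\big],\qquad\rho=(v_s'-v_t')_+ .
\]
We claim that the conditional law of $(z,a_s,a_t-a_s)$ is within $o_P(1)$, in a metric for weak convergence, of the following law of $(z,a,a')$:
\begin{equation}\label{eq:limitlaw}
(z,a)\ \text{has law proportional to}\ e^{za}\varpi(da),\qquad a'\mid(z,a)\sim\mathcal N(\beta^2\rho z,\ \beta^2\rho).
\end{equation}

Fix $\lambda\in\mathbb R$ and $z=\pm1$, and put $w=\lambda(n_t-n_s)+z(x^*-n_s)$. Then
\[
\lambda(a_t-a_s)+zh(x^*)=za_s+g\cdot w .
\]
We need three estimates:
\begin{equation}\label{eq:w}
\frac{w\cdot n_s}p=o_P(1),\qquad\int\frac{|w\cdot x|}p\,d\nu(x)=o_P(1),\qquad\frac{|w|^2}p=v_s'+(\lambda^2+2\lambda z)\rho+o_P(1).
\end{equation}
It suffices to prove them under $Q$, where $\nu_s$ and $\nu_t$ are the posterior laws of $x^*$. Let $q$ be either $n_s$ or an independent draw from $\nu$. Then $\E_Q(q\cdot(x^*-n_s))^2\le p\,\E_Q\|\Sigma_s\|=o(p^2)$. By conditional Jensen, the same bound holds with $n_t$ in place of $x^*$. This proves the first two estimates. As in the proof of Lemma~\ref{lem:cavity}, purity also gives
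\[
|x^*-n_s|^2=pv_s'+o_P(p),\quad|x^*-n_t|^2=pv_t'+o_P(p),\quad(x^*-n_t)\cdot(n_t-n_s)=o_P(p).
\]
So $|n_t-n_s|^2$ and $(n_t-n_s)\cdot(x^*-n_s)$ both equal $p\rho+o_P(p)$. This proves the third estimate.

Let $F$ be smooth and bounded, with bounded derivatives. Under $\E_0$, a factor $e^{g\cdot w}$ shifts $g$ by $\beta^2w/p$ and multiplies the expectation by $e^{\beta^2|w|^2/(2p)}$. By \eqref{eq:w}, the shift changes $a_s$ by $o_P(1)$. It changes $1/Z\in(0,1]$ by at most
\[
\int\cosh h(x)\,\big(e^{\beta^2|w\cdot x|/p}-1\big)\,d\nu(x),
\]
whose $\E_0$-mean is $o_P(1)$. Therefore
\begin{equation}\label{eq:transform}
\E_0\Big[F(a_s)\,e^{\lambda(a_t-a_s)}\,\frac{e^{zh(x^*)}}Z\Big]
=e^{\beta^2v_s'/2}\,e^{\beta^2\rho(\lambda z+\lambda^2/2)}\int F(a)e^{za}\,\varpi(da)+o_P(1).
\end{equation}
After normalization, these are the transforms of \eqref{eq:limitlaw}. Both families of laws have uniformly bounded exponential moments of each order, and countably many pairs $(F,\lambda)$ determine such a law. The claim follows by passing to subsequences along which the errors vanish almost surely.

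\emph{Step 3: proof of (a).} By Lemma~\ref{lem:cavity}(b) and $s\to0$,
\[
m_{s,1}=\tanh a_s+o_P(1),\qquad m_{t,1}=\tanh(a_t+tz+B_{t,1})+o_P(1).
\]
Here $B_{t,1}$ is independent of $\mathcal C$ and $(z,g,b_1)$. Under \eqref{eq:limitlaw}, the mean of $z$ given $a$ is $\tanh a$. Moreover, $a'+tz+B_{t,1}$ is an observation of $z$ through the scalar channel with $r=t+\beta^2\rho$, and $\tanh(a+a'+tz+B_{t,1})$ is the posterior mean. Hence the variable $Y_1$ of \eqref{eq:Ya} satisfies $\E[Y_1\mid\mathcal C]=o_P(1)$.

\emph{Step 4: proof of (b).} Use Step 2 with $t=s$. Under \eqref{eq:limitlaw}, the variable $\ell=a+rz+B_r$ has density proportional to $\varpi_r(\ell)\cosh\ell$, where $\varpi_r$ is the density of $\varpi*\mathcal N(0,r)$. Also $U_r=\sech^2\ell$.

The function $\log Z$ is even and convex in $(g,b_1)$. So the prior multiplied by $1/Z$ is an even log-concave measure, and $\varpi$ is a linear image of it. Linear images and convolutions preserve log-concavity \cite{prekopa}. Thus $\varpi_r$ is even and log-concave, and hence nonincreasing in $|\ell|$. So is $\sech^2\ell$. Chebyshev's association inequality for the weight $\sech^3\ell$ gives
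\[
\frac{\E U_r^3}{\E U_r^2}=\frac{\int\varpi_r\sech^5}{\int\varpi_r\sech^3}\ge\frac{\int\sech^5}{\int\sech^3}=\frac{3\pi/8}{\pi/2}=\frac34 ,
\]
where the expectations are under \eqref{eq:limitlaw}. By \eqref{eq:scalar},
\[
\E[Y_1\mid\mathcal C]=6\,\E U_r^3-\tfrac92\,\E U_r^2+o_P(1)\ge-o_P(1).\qedhere
\]
\end{proof}

\subsection{An entropy bound}

\begin{lemma}\label{lem:entropy}
$\displaystyle\frac2p\,\E H(\mu)\le\E\Big[\int_0^\infty M_p(r)\,dr-\frac{\beta^2}2M_p(0)^2\Big]+o(1)$.
\end{lemma}

\begin{proof}
Fix $k\in\mathbb N$. Let $\tilde m$ be $m_s$ with each coordinate rounded to the nearest multiple of $1/k$. Given $\mathcal F_s$, draw independent $\sigma^1,\dots,\sigma^k\sim\mu_s$. Let $\mathcal D=(\tilde m,\sigma^1,\dots,\sigma^k)$. We bound the mutual information $I(J;\mathcal D)$ from both sides.

The mean of $\sigma_i^l$ given $\tilde m$ is within $1/k$ of $m_{s,i}$. Let $\omega$ be the modulus of continuity of $H$ on $[-1,1]$. Subadditivity of entropy gives
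\[
I(J;\mathcal D)\le H(\mathcal D)-H(\mathcal D\mid\mathcal F_s)
\le p\log(2k+1)+k\Big(\E\sum_iH(m_{s,i})+p\,\omega(1/k)-\E H(\mu_s)\Big).
\]

For the lower bound, let $\Xi=\sum_{l=1}^k(\sigma^l-\tilde m)(\sigma^l-\tilde m)^\top$, which is a function of $\mathcal D$. For a deterministic symmetric matrix $A$,
\begin{equation}\label{eq:mgf}
\log\E e^{\tr(JA)/2}\le\beta^2\|A\|_F^2/(4p).
\end{equation}
The Donsker--Varadhan inequality, applied conditionally on $\mathcal D$, therefore gives
\[
I(J;\mathcal D)\ge\tfrac12\E\tr(J\Xi)-\tfrac{\beta^2}{4p}\E\|\Xi\|_F^2 .
\]
We have $|m_s-\tilde m|^2\le p/k^2$ and $\E\|J\|\le c$. So Lemma~\ref{lem:cavity}(d) gives
\[
\E\tr(J\Xi)\ge kp\beta^2\E v_s^2-cp/k-o(p).
\]
By purity of $s$,
\[
\tfrac1p(\sigma^l-\tilde m)\cdot(\sigma^{l'}-\tilde m)=v_s\mathbf 1\{l=l'\}+\tfrac1p|m_s-\tilde m|^2+o_P(1).
\]
These quantities are bounded, and the sum of their squares is $\|\Xi\|_F^2/p^2$. Hence $\E\|\Xi\|_F^2\le p^2(k\E v_s^2+4/k)+o(p^2)$, and
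\[
I(J;\mathcal D)\ge\tfrac14kp\beta^2\E v_s^2-cp/k-o(p).
\]

Compare the two bounds and divide by $kp$. As $k$ is arbitrary,
\[
\tfrac1p\E H(\mu_s)\le\tfrac1p\E\sum_iH(m_{s,i})-\tfrac{\beta^2}4\E v_s^2+o(1).
\]
By \eqref{eq:immse}, $\E H(\mu)\le\E H(\mu_s)+ps/2$. The last identity in \eqref{eq:scalar} completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stable}}

The function $t\mapsto\E v_t$ is nonincreasing, so the outer two limits exist. Suppose that their value exceeds some $\alpha>0$. Then there are increasing $p_j\ge j^3$ with $\E(v_{j/p_j}-v_{1/j})>\alpha$ at $p=p_j$. By \eqref{eq:pure}, we can choose $s\in[0,j/p_j]$ with $\pi_{p_j}(s)\le2/j$. Along this subsequence, $s$ is pure and tends to zero. By monotonicity,
\begin{equation}\label{eq:contra}
\liminf\E(v_s-v_t)\ge\alpha\qquad\text{for every fixed }t>0 .
\end{equation}
Pass to a further subsequence along which $\Lambda_p$ converges in law to a random measure $\Lambda$. By \eqref{eq:pure}, we may also assume that almost every fixed $t>0$ is pure. Put $M=M_\Lambda$.

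By Lemma~\ref{lem:channel}(b) at rational $r$ and continuity, almost surely $M''\ge-M'/2$ everywhere. If $\Lambda$ is carried by $\{-1,1\}$, then $M\equiv0$. Otherwise $M'<0$ by \eqref{eq:scalar}, so $M$ is strictly convex. In both cases the function
\[
\Theta(r)=r-\beta^2\big(M(0)-M(r)\big)
\]
is convex, vanishes at $0$, and tends to infinity. Let $r_0$ be its largest zero. For $t>0$, the equation $\Theta(r)=t$ has a unique solution $r(t)$, and $r(t)\downarrow r_0$ as $t\downarrow0$.

Fix a pure $t>0$. By Lemma~\ref{lem:channel}(a), every limit in law $(\Lambda,v)$ of $(\Lambda_p,v_t)$ satisfies $v=M(t+\beta^2(M(0)-v)_+)$. Since $M$ is nonincreasing, $v\le M(0)$. Hence $t+\beta^2(M(0)-v)$ solves $\Theta(r)=t$, and $v=M(r(t))$. It follows that
\begin{equation}\label{eq:vlimit}
\E v_t\to\E M(r(t))\qquad\text{for almost every }t>0 .
\end{equation}

By \eqref{eq:immse}, $\int_0^\infty\E v_t\,dt\le\frac2p\E H(\mu)$. The functional $\Lambda\mapsto\int_0^\infty M_\Lambda=2\int H\,d\Lambda$ is bounded and continuous. So Fatou's lemma and Lemma~\ref{lem:entropy} give
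\[
\E\int_0^\infty M(r(t))\,dt\le\E\Big[\int_0^\infty M(r)\,dr-\frac{\beta^2}2M(0)^2\Big].
\]
Substituting $t=\Theta(r)$, so that $dt=(1+\beta^2M'(r))\,dr$, we find
\[
\int_0^\infty M(r(t))\,dt=\int_{r_0}^\infty M(r)\,dr-\frac{\beta^2}2M(r_0)^2 .
\]
Since $\beta^2(M(0)-M(r_0))=r_0$, the inequality becomes
\[
\E\Big[r_0\,\frac{M(0)+M(r_0)}2-\int_0^{r_0}M(r)\,dr\Big]\le0 .
\]
The bracket is the area between the graph of $M$ and its chord over $[0,r_0]$. If $r_0>0$, then $M\not\equiv0$, so $M$ is strictly convex and this area is positive. Therefore $r_0=0$ almost surely.

By \eqref{eq:vlimit}, $\E(v_s-v_t)\to\E[M(0)-M(r(t))]$ for almost every $t$. This limit tends to zero as $t\downarrow0$, which contradicts \eqref{eq:contra}. \qed

\section{Covariance of the states}\label{app:cov}

Call a sequence of random $p\times p$ matrices \emph{negligible} if, for every $\alpha>0$, only $o_P(p)$ of their singular values exceed $\alpha$. Equivalently, with probability $1-o(1)$, they have norm $o(1)$ on a subspace of codimension $o(p)$. This property is preserved by sums, and by products with matrices of bounded norm. Write
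\[
V_t=V_{m_t},\qquad N_t=N_{m_t}(J),\qquad\Gamma_t=V_t^{-1/2}\chi_tV_t^{-1/2}.
\]
The matrix $\Gamma_t$ has unit diagonal. It is positive definite because $\mu_t$ has full support.

\begin{lemma}[Linear response]\label{lem:response}
For every $t_1\in(0,1]$ there are deterministic times $t=t(p)\in[t_1/2,t_1]$ at which $N_t-\Gamma_t^{-1}$ is negligible.
\end{lemma}

\begin{proof}
The residual of the TAP equation is small at most times and has bounded drift. We deduce that its diffusion coefficient is small.

Let $\ell_t=\atanh m_t$, coordinatewise, and define
\[
e_t=\ell_t-y_t-b-Jm_t+\beta^2v_tm_t .
\]
We drop the index $t$ in differentials. By \eqref{eq:filter} and It\^o's formula,
\[
d\ell_i=\frac{(\chi\,dW)_i}{1-m_i^2}+m_i\,d[\ell_i],\qquad dv=-\frac2p\,m^\top\chi\,dW-\frac1p\|\chi\|_F^2\,dt,
\]
where $[\ell_i]$ is the quadratic variation. So the martingale part of $de$ is $R\,dW$, with
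\[
R=(V^{-1}+\beta^2vI-J)\chi-I-\tfrac{2\beta^2}p\,mm^\top\chi .
\]
The drift of $e_i$ is
\begin{equation}\label{eq:drift}
m_i\,d[\ell_i]-\Big(m_i+\tfrac{\beta^2}p\,m_i\|\chi\|_F^2+\tfrac{2\beta^2}p(\chi^2m)_i\Big)dt .
\end{equation}
Since $|\chi_{ij}|\le1-m_i^2$, all the stochastic integrals in this proof are true martingales.

The drift of $\log\cosh\ell_i$ is $\frac12(1+m_i^2)\,d[\ell_i]$. Hence Lemma~\ref{lem:means}(a) gives $\E[\ell_i]_1\le c$. Also $\sum_i|(\chi^2m)_i|\le p\|\chi\|_F^2$, and $\int_0^1\E\|\chi\|_F^2\,dt\le p$ by \eqref{eq:increments}. By symmetry between sites, \eqref{eq:drift} therefore has expected total variation at most $c$ on $[0,1]$. Moreover $\E|e_{t,i}|\le c$ for $t\le1$, by Lemma~\ref{lem:means}(a) and \eqref{eq:h2}.

Fix $\alpha>0$ and let $f(x)=\alpha\sqrt{\alpha^2+x^2}-\alpha^2$. Then $0\le f(x)\le\alpha|x|$, $|f'|\le\alpha$ and $f''\ge\frac13\mathbf 1_{[-\alpha,\alpha]}$. Let $R_{t,1}$ be the first row of $R_t$. It\^o's formula for $f(e_{t,1})$ gives
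\[
\E\int_0^1\mathbf 1\{|e_{t,1}|\le\alpha\}\,|R_{t,1}|^2\,dt\le c\alpha .
\]
Lemma~\ref{lem:cavity}(c) applies to every pure sequence. So $P(|e_{t,1}|>\alpha)\to0$ uniformly over the times $t\le1$ with $\pi_p(t)\le p^{-1/2}$. By \eqref{eq:pure}, the other times have measure at most $2p^{-1/2}$. As $\alpha$ is arbitrary,
\[
\int_0^1\E\min(1,|R_{t,1}|^2)\,dt\to0 .
\]
Choose $t\in[t_1/2,t_1]$ at which the integrand tends to zero. By symmetry, only $o_P(p)$ rows of $R_t$ have norm above one, and the remaining rows have total squared norm $o_P(p)$. So $R_t$ is negligible.

Up to a matrix of rank one, $N_t\Gamma_t-I$ equals $V_t^{1/2}R_tV_t^{-1/2}$. We have $\|V_t^{1/2}\|\le1$. By Lemma~\ref{lem:means}(a), the expected fraction of diagonal entries of $V_t^{-1/2}$ above a level $\vartheta>1$ is at most $c/\log\vartheta$. Truncating at $\vartheta$ and then letting $\vartheta\to\infty$ shows that $N_t\Gamma_t-I$ is negligible.

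Thus, with probability $1-o(1)$, we have $\|N_t\|\le D$, and $|(N_t\Gamma_t-I)w|\le o(1)|w|$ for all $w$ in a subspace of codimension $o(p)$. Such $w$ satisfy $|w|\le2D|\Gamma_tw|$. Hence $|(N_t-\Gamma_t^{-1})\Gamma_tw|\le o(1)|\Gamma_tw|$. The vectors $\Gamma_tw$ also form a subspace of codimension $o(p)$, which proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cov}}

Fix $0<t_1\le\eta\le1$ and $\kappa\in(0,1)$, and take $t$ from Lemma~\ref{lem:response}. The event $J\notin\mathcal A$ has probability $o(1)$ and contributes $o(p)$ to the expected trace norms below.

By the resolvent identity, $(N_t\pm\mathrm iI)^{-1}-(\Gamma_t^{-1}\pm\mathrm iI)^{-1}$ is negligible. The function $\psi$ is continuous on $[-D,\infty)$ and vanishes at infinity. By the Stone--Weierstrass theorem, it is a uniform limit there of polynomials in $(x\pm\mathrm i)^{-1}$. So $\psi(N_t)-\psi(\Gamma_t^{-1})$ is negligible. When $J\in\mathcal A$ its norm is at most $c_\kappa$, and therefore
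\begin{equation}\label{eq:Y}
\E\|\chi_t-G_{m_t}\|_1\le\E\|Y\|_1+o(p),\qquad Y=V_t^{1/2}\big(\Gamma_t-\psi(\Gamma_t^{-1})\big)V_t^{1/2}.
\end{equation}

We have $\psi(1/x)=x$ for $0<x\le1/\kappa$, and $0\le\psi(1/x)\le x$ for larger $x$. Since $\tr\Gamma_t=p$, it follows that $0\preceq Y\preceq\chi_t$ and that $Y$ has rank at most $\kappa p$. Let $\Pi_Y$ be the projection onto the range of $Y$, which is $\mathcal F_t$-measurable. By \eqref{eq:increments}, some $\eta'\in[\eta,2\eta]$ has $\E\|\chi_{\eta'}\|_F^2\le p/\eta$. By \eqref{eq:totalcov} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:tail}
\E\|Y\|_1\le\E\tr(\Pi_Y\chi_t)\le\E\tr(\Pi_Y\chi_{\eta'})+\E|m_{\eta'}-m_t|^2\le p\sqrt{\kappa/\eta}+p\,\E(v_t-v_{2\eta}).
\end{equation}

Now let $s=K/p$, which is below $t$ for large $p$. By \eqref{eq:totalcov},
\[
\chi_s-G_{m_s}=\E\big[(\chi_t-G_{m_t})+(G_{m_t}-G_{m_s})+(m_t-m_s)(m_t-m_s)^\top\,\big|\,\mathcal F_s\big].
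\]
Bound the first term by \eqref{eq:Y} and \eqref{eq:tail}, the second by Lemma~\ref{lem:loss}(b), and the third by \eqref{eq:increments}. This gives
\[
\tfrac1p\E\|\chi_s-G_{m_s}\|_1\le\E(v_{K/p}-v_{2\eta})+\sqrt{\kappa/\eta}+c_\kappa\big(\E(v_{K/p}-v_{t_1})\big)^{1/4}+o(1).
\]
By Lemma~\ref{lem:stable}, we can choose $\eta$ so that the first term has $\limsup_p$ at most $\xi/3$ for all large $K$. Next choose $\kappa$ so that the second term is at most $\xi/3$. Finally, by Lemma~\ref{lem:stable} again, choose $t_1\le\eta$ and a large $K$ so that the third term has $\limsup_p$ at most $\xi/3$. \qed

\section{Proof of Theorem~\ref{thm:universal}}\label{app:universal}

For bounded entries, $\|J\|\to2\beta$ in probability still holds, and $\|J\|$ has bounded moments \cite{agz}. The exponential moments used after \eqref{eq:density} remain bounded, by Hoeffding's lemma. The symmetry between sites is unchanged. Gaussianity of $J$ was used in four other places.

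\emph{Lemma~\ref{lem:cavity}.} The coordinates of $\bar x$ and $\bar x'$ are bounded by $2$. By Lindeberg's central limit theorem, the law of $(g\cdot\bar x,g\cdot\bar x')$ is within $o(1)$ of the Gaussian law with the same covariance, uniformly in $\bar x,\bar x'$. Its exponential moments are uniformly bounded. So the second-moment computation changes by $o(1)$.

\emph{Equation \eqref{eq:transform}.} Each derivative of $Z$ in a coordinate $g_i$ is bounded in absolute value by $Z$, and $Z\ge1$. So the third derivative in $g_i$ of the integrand on the left of \eqref{eq:transform} is bounded by a constant times $e^{\lambda(a_t-a_s)+zh(x^*)}$. Replace the $g_i$ by Gaussians one at a time. Each replacement changes the expectation by $O(p^{-3/2})$, for a total of $O(p^{-1/2})$. Thus \eqref{eq:transform} holds with $\varpi$ defined using Gaussian $g$, and Steps 3 and 4 apply unchanged.

\emph{Equation \eqref{eq:mgf}.} This is applied only to matrices whose entries are bounded by $4k$. For such matrices, a Taylor expansion of the cumulant generating function of each $J_{ij}$ gives \eqref{eq:mgf} with an additional term $O_k(\sqrt p)=o(p)$.

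\emph{Lemma~\ref{lem:loss}(c).} The extended function $L_m$ is convex and Lipschitz. Talagrand's concentration inequality for convex Lipschitz functions of bounded independent variables \cite[Section 4.4]{agz} gives a tail bound of the same order. It remains to show that $\E L_m(J)-\E L_m(J')\to0$ uniformly in $m$. By the Weierstrass theorem on $[-D,D]$ and the bounds on $\|J\|$ and $\|J'\|$, it suffices to treat a polynomial $\phi$, say of degree $k$. The third derivative of $\frac1p\tr\phi(N_m(A))$ in one entry of $A$ is $O((1+\|A\|)^k/p)$, uniformly in $m$, because every term contains a factor of rank at most two. Replacing the $\binom p2$ entries by Gaussians one at a time therefore changes the mean by $O(p^2\cdot p^{-3/2}\cdot p^{-1})=o(1)$.

The rest of the proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:samples} is unchanged. \qed

\end{document}
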